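# Recovery Guarantees for Over-parameterized Gradient Descent in Non-negative Orthogonal Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, gradient descent on an over-parameterized CP factorization completes low-rank tensors without a regularizer and without knowing the rank. The existing explanation is restricted to rank one and assumes the convergence of an auxiliary dynamics. We give an unconditional guarantee for non-negative tensors with orthogonal components. For order three and any rank, plain gradient descent from a small, random, non-negative point recovers the tensor and its components from *every* observation pattern that determines them. The same holds for positive rank-one tensors of every higher order. The number of iterations is polynomial in the size and conditioning of the instance. Under uniform sampling, $O(r^2n\log n)$ entries suffice for an $n\times n\times n$ tensor with $r$ blocks of equal size. This is optimal up to a constant factor, whereas earlier guarantees for gradient methods need about $n^{3/2}$ entries and a spectral initialization. The proof turns the ratio argument of Fattahi and Sojoudi for non-negative robust PCA into a statement about trajectories.

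## 1 Introduction

In tensor completion, one observes a set $\Omega$ of entries of an order-$k$ tensor

$$X=\sum_{c=1}^r u_c^{(1)}\otimes\cdots\otimes u_c^{(k)},\qquad k\ge3, \tag{1}$$

and must infer the other entries. We study the case where the factors are non-negative and, within each mode, mutually orthogonal. This model arises in two familiar settings.

**1. Multiplicative effects:** A positive quantity that is a product of one effect per attribute, such as a user, an item and a context, has the form (1) with $r=1$ [1].

**2. Multi-way clustering:** Orthogonal non-negative vectors have disjoint supports. Hence (1) describes $r$ groups whose members interact only within their group, each with an individual intensity. It is a tensor analog of orthogonal non-negative matrix factorization [2].

A simple approach is to choose a width $m$, possibly much larger than $r$, and run gradient descent on

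$$f(w)=\frac12\sum_{e\in\Omega}\big(T_e(w)-X_e\big)^2,\qquad T(w)=\sum_{a=1}^m w_a^{(1)}\otimes\cdots\otimes w_a^{(k)}. \tag{CP}$$

For large $m$, every completion of the data is attained by a global minimizer of $f$. Even so, small initializations are observed to produce completions of low tensor rank [3, 4]. Since (CP) is equivalent to a shallow non-linear network, this has become a test case for implicit regularization in deep learning. Razin, Maman and Cohen proved the following.

**Theorem 1 (Informal, Conditional Recovery [4]).** *Under technical assumptions, gradient flow on (CP) from a vanishing initialization follows a rank-one trajectory for an arbitrarily long time. If all such trajectories converge uniformly to one tensor, then the flow approaches that tensor.*

This theorem does not identify the patterns $\Omega$ for which its convergence hypothesis holds, and it does not reach rank two. The following question therefore remains: *Does randomly initialized, over-parameterized gradient descent provably complete a tensor, and from how few entries?*

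### 1.1 The Obstacle for the Existing Analyses

The usual analyses show that the observed data, after rescaling, are close to $X$ in spectral norm, so that an initial phase aligns with the true factors. This is false for sparse patterns. Take the all-ones $n\times n\times n$ tensor. The observed data have correlation $|\Omega|/n^{3/2}$ with $X/\|X\|_F$, but correlation $1$ with the indicator of any one observed entry. With far fewer than $n^{3/2}$ samples, they resemble a spike more than they resemble the truth.

We therefore need an argument that requires no alignment. Fattahi and Sojoudi [5] found one for the landscape of positive rank-one matrix recovery. They compare a positive point with the truth through coordinate-wise ratios, and rescale the coordinates with the most extreme ratio. To first order, no correctly observed term gets worse, whatever the pattern. They also show that a zero coordinate adjacent to a positive one is pushed upward. We develop dynamic versions of both facts for hypergraphs.

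## 2 Contributions

Regard the $k$ index sets $V_1,\dots,V_k$ as disjoint, let $V$ be their union, and put $N=|V|$. An *entry* is a set $e\subseteq V$ with one element in each $V_i$. We concatenate the factors of a rank-one tensor into one vector $x\in\mathbb R^V$ and write $x^e=\prod_{v\in e}x_v$. Then

$$X_e=\sum_{c=1}^r u_c^e,\qquad T_e(w)=\sum_{a=1}^m w_a^e .$$

The vectors $u_c\ge0$ have disjoint supports $S_c$, called *blocks*, and each block meets every $V_i$. The algorithm is

$$w^{(j+1)}=w^{(j)}-\eta\nabla f(w^{(j)}),\qquad w^{(0)}=\alpha g, \tag{GD}$$

where the $g_{a,v}$ are absolute values of independent standard Gaussians. It uses no projection and does not know $r$ or the blocks.

**Definition 1.** Let $\Omega_c=\{e\in\Omega:e\subseteq S_c\}$ for $c\ge1$. Let $\Omega_0$ be the rest of $\Omega$, that is, the observed zeros. The hypergraph $\mathcal H_c=(S_c,\Omega_c)$ has the incidence matrix $A_c$, whose rows are the indicators $\mathbf 1_e$ for $e\in\Omega_c$. We call $\mathcal H_c$ **rigid** if $\operatorname{rank}A_c=|S_c|-k+1$.

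**Definition 2.** For connected $\mathcal H_c$, let $\bar u_c$ minimize $\|x\|$ over the vectors $x\ge0$ with support $S_c$ that satisfy $x^e=X_e$ on $\Omega_c$. The **least-norm completion** is $\bar X_e=\sum_c\bar u_c^e$.

Our first result holds for an arbitrary fixed pattern.

**Theorem 2 (Informal, Deterministic Guarantee).** *Suppose that $k=3$ or $\Omega_0=\emptyset$, and that $m\gg r^2$. With high probability over $g$, the following hold for polynomially small $\alpha$ and $\eta$:*

1. *If every $\mathcal H_c$ is connected, then (GD) finds $\bar X$ and its $r$ components in polynomially many iterations.*
2. *If every $\mathcal H_c$ is rigid, then $\bar X=X$. Otherwise the data do not determine $X$.*

Our second result concerns random patterns.

**Theorem 3 (Informal, Probabilistic Guarantee).** *For an $n\times n\times n$ tensor with $r$ blocks of equal size, (GD) succeeds from $O(r^2n\log n)$ uniformly random entries. This order is necessary for any method.*

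Early stopping is not needed for recovery.

**Proposition 1 (Informal, Global Convergence).** *For small $\alpha$, the iterates converge to a global minimizer of (CP), whose tensor tends to $\bar X$ as $\alpha\to0$.*

## 3 Related Work

### 3.1 Implicit Regularization and Positive Factorizations

**Matrices:** Small initialization leads to greedy low-rank learning under suitable assumptions [6], and to exact completion under incoherence and random sampling [7, 8]. Bai, Zhao and Zhang [9] identified the connectivity of the pattern as a decisive factor. Shin and Yun [10] analyze deep factorizations on block-diagonal patterns for a structured family of initializations.

**Tensors:** The closest work is [4], which also explains why components emerge one at a time. Ge, Ren, Wang and Zhou [11] establish such a deflation process for a modified gradient flow on fully observed orthogonal tensors. The race between components in Section 6 is a quantitative form of this mechanism.

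**Positivity:** Besides [5], logarithmic coordinates for positive rank-one problems appear in [1, 12]. The potential in Section 5 is also classical. It is the Lyapunov function of Horn and Jackson [13], and the mirror-descent potential of squared parameterizations (see [14]).

### 3.2 Comparison with Known Guarantees for Tensor Completion

**Sample size:** The gradient methods in [15, 16] need $n^{3/2}\operatorname{polylog}n$ entries, a spectral initialization and the true rank. The same exponent appears for sum-of-squares on orthogonal tensors [17] and for alternating minimization [18]. These works allow signed factors, for which there is evidence that the exponent cannot be improved under noise [19].

**Purpose-built algorithms:** Nearly linear sample sizes are known through linear algebra in rank one [1, 20], through side information [21], and through integer programming for non-negative tensors [22]. Our class can itself be completed by finding the blocks and solving linear systems in logarithms. Our contribution is that unmodified gradient descent reaches the identifiability threshold. To our knowledge, no earlier work gives an unconditional recovery guarantee for randomly initialized, over-parameterized CP completion.

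## 4 Preliminaries

Let $Z_c\subset\mathbb R^{S_c}$ consist of the vectors that are constant on each $S_c\cap V_i$, with the $k$ constants summing to zero. By comparing entries that differ in one index, one sees that

$$Z_c=\{h:\langle\mathbf 1_e,h\rangle=0\text{ for every entry }e\subseteq S_c\}. \tag{2}$$

Since $\dim Z_c=k-1$, rigidity means that $\ker A_c=Z_c$.

If $\mathcal H_c$ is connected, every vertex lies in an edge. On the feasible set of Definition 2, an upper bound on $\|x\|$ then gives a positive lower bound on each $x_v=X_e/x^{e\setminus v}$. So a minimizer exists. In the variable $\log x$, the constraints are affine and $\|x\|^2$ is strictly convex. Hence $\bar u_c$ is unique, and its coordinate-wise square satisfies

$$\bar u_c^{\,2}\perp\ker A_c . \tag{3}$$

By the AM-GM inequality and rescaling of the modes, $\bar u_c$ represents the positive rank-one completion of its block with the least Frobenius norm.

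We use the standard **comparison principle**. Let $\Psi$ be locally Lipschitz and order-preserving on the non-negative orthant. Let $p,q\ge0$ be Lipschitz paths with $p(0)\le q(0)$, $p'\le\Psi(p)$ and $q'\ge\Psi(q)$. Then $p\le q$. This follows from Grönwall's inequality for $\|(p-q)_+\|_1$, because $\Psi(p)\le\Psi(\max\{p,q\})$.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and differential inequalities hold almost everywhere. Let all nonzero coordinates of the $u_c$ lie in $[1/\kappa,\kappa]$. Let $\lambda$ be the smallest nonzero singular value among the $A_c$. Given a failure probability $\delta$, fix

$$Q\ge\max\{N,\ m,\ \kappa,\ 1/\lambda,\ 1/\delta\}.$$

A *power of $Q$* is a number $Q^C$ whose exponent, of either sign, depends only on $k$. We write $a\lesssim b$ if $a$ is at most a power of $Q$ times $b$, and $a=O_Q(b)$ if $|a|\lesssim b$.

We always assume $\alpha\le Q^{-C_0}$, where $C_0=C_0(k)$ is chosen after all other exponents. Thus, for fixed $s>0$, any quantity $O_Q(\alpha^s\log(1/\alpha))$ is smaller than any previously chosen power of $Q$. Finally, set

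$$G=Q^5,\qquad B=4Q^2,\qquad D=\alpha^{5/2-k},\qquad t_{\max}=\alpha^{3/2-k}.$$

## 5 Base Case: A Single Positive Component

Fix a block $c$. For $x\in\mathbb R^{S_c}$, let $\Delta_c(x)=(x^e-X_e)_{e\in\Omega_c}$. We first study one component with a perturbation $\xi$, which will later account for the other components and for the step size:

$$\dot x_v=\sum_{e\in\Omega_c:\,v\in e}(X_e-x^e)\,x^{e\setminus v}+\xi_v . \tag{4}$$

**Theorem 4.** *Let $\rho\le1/Q$ be a power of $Q$, and let $0\le t_0\le t_*\le t_{\max}$. Suppose that*

- *i. $\mathcal H_c$ is connected;*
- *ii. $x$ is a Lipschitz solution of (4) on $[0,t_*]$, with $\|x\|_\infty\le B$, $\|\xi\|\lesssim\alpha^{k-1}$ and $\|x(0)\|\lesssim\alpha$;*
- *iii. $\min_v x_v(t_0)\ge\alpha/G$ and $\max_v x_v(t_0)=\rho$.*

*Then:*

1. *$0<x_v\le3Q^2$ on $[t_0,t_*]$ for every $v$;*
2. *the integral of $\|\Delta_c(x)\|^2$ over the (possibly empty) interval $[t_0+D,t_*]$ is $\lesssim1$;*
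3. *$\|x-\bar u_c\|\lesssim\|\Delta_c(x)\|+\alpha^{1/2}$ on that interval.*

Condition iii allows $x(t_0)$ to be a spike with almost no correlation with the truth. The proof rests on two lemmas. The first is the ratio argument. With $u=u_c$, define

$$\Phi(x)=\sum_{v\in S_c}\Big(x_v^2\log\frac{x_v^2}{u_v^2}-x_v^2+u_v^2\Big)\ge0 .$$

**Lemma 1.** *Along a positive solution of (4),*

$$\dot\Phi=-4\sum_{e\in\Omega_c}x^e(x^e-X_e)\log\frac{x^e}{X_e}+4\sum_v\xi_vx_v\log\frac{x_v}{u_v},$$

*and every term of the first sum is non-negative.*

*Proof.* We have $\partial_v\Phi=4x_v\log(x_v/u_v)$ and $\sum_{v\in e}\log(x_v/u_v)=\log(x^e/X_e)$. Substitute (4) and exchange the sums. The numbers $x^e-X_e$ and $\log(x^e/X_e)$ have the same sign. ∎

**Remark 1.** For matrices, a vertex with extreme ratio controls the sign of the residual on its edges, so [5] needs to move only those vertices. For $k\ge3$, the other vertices of an edge can outweigh it. The direction $-\nabla\Phi/4$ is the integral over $s>0$ of the directions that rescale toward the truth all vertices with $|\log(x_v/u_v)|\ge s$. The direction of [5] is the top level of this integral. The whole integral improves every term for any $k$, and it is a gradient field, which yields a Lyapunov function.

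The first sum in Lemma 1 degenerates near the boundary of the orthant. The second lemma shows that one large coordinate lifts the entire block away from that boundary.

**Lemma 2.** *Under the assumptions of Theorem 4, $x>0$ on $[t_0,t_*]$ and $\min_vx_v\gtrsim1$ on $[t_0+D,t_*]$.*

*Proof.* See Appendix A.

**Proof of Theorem 4:** On $(0,B]^{S_c}$, the second sum in Lemma 1 is $O_Q(\alpha^{k-1})$. Its integral is therefore $O_Q(\alpha^{1/2})\le1$. Since $x_v(t_0)\le\rho\le u_v$, we have $\Phi(x(t_0))\le\|u\|^2\le Q^3$. Lemmas 1 and 2 give, for $t\in[t_0,t_*]$,

$$\Phi(x(t))+4\int_{t_0}^t\sum_{e\in\Omega_c}x^e(x^e-X_e)\log\frac{x^e}{X_e}\,ds\le Q^3+1\le Q^4. \tag{5}$$

If $x_v\ge3u_v$, the $v$-th term of $\Phi$ is at least $x_v^2$. Hence $x_v\le\max\{3Q,Q^2\}$, which proves Statement 1.

After time $t_0+D$, all of $x_v$, $\bar u_{c,v}$, $x^e$ and $X_e$ lie between two powers of $Q$. The integrand in (5) is then $\gtrsim\|\Delta_c(x)\|^2$, which proves Statement 2.

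For Statement 3, let $\Pi$ be the orthogonal projection onto $\ker A_c$. By (4), the derivative of $x^2$ is a vector in the row space of $A_c$ plus $(2x_v\xi_v)_v$. Integrating from time zero,

$$\|\Pi x^2\|\lesssim\alpha^2+\alpha^{k-1}t_{\max}\lesssim\alpha^{1/2}.$$

Fix $t\ge t_0+D$ and let $h=\log x-\log\bar u_c$. Since $(A_ch)_e=\log(x^e/X_e)$,

$$\|h-\Pi h\|\le\|A_ch\|/\lambda\lesssim\|\Delta_c(x)\|.$$

Using (3) and $\|x^2-\bar u_c^2\|\lesssim\|h\|$, we obtain

$$\|h\|^2\lesssim\langle x^2-\bar u_c^2,h\rangle=\langle\Pi x^2,h\rangle+\langle x^2-\bar u_c^2,h-\Pi h\rangle\lesssim\big(\alpha^{1/2}+\|\Delta_c(x)\|\big)\|h\|.$$

Statement 3 follows because $\|x-\bar u_c\|\lesssim\|h\|$. ∎

## 6 Extension to the Over-parameterized Model

Near the origin, each component needs a time of order $\alpha^{2-k}$ to become large on a block. Once one of them does, it covers the block within the much shorter time $D$ and goes on to fit it. This removes the residual that was driving its competitors.

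### 6.1 Identifiability

We first determine the patterns on which recovery is possible.

**Proposition 2.** *If every $\mathcal H_c$ is rigid, then every $\mathcal H_c$ is connected and $\bar X=X$. If some $\mathcal H_c$ is not rigid, then infinitely many tensors of the form (1), with the same blocks, agree with $X$ on $\Omega$.*

*Proof.* Suppose that $\mathcal H_c$ is disconnected. If it has an isolated vertex, the indicator of that vertex lies in $\ker A_c\setminus Z_c$. Otherwise, take a connected component $C$. The vector equal to $1$ on $C\cap V_1$, to $-1$ on $C\cap V_2$ and to zero elsewhere lies in $\ker A_c\setminus Z_c$. So rigidity implies connectivity.

Under rigidity, $\log\bar u_c-\log u_c\in Z_c$, and (2) gives $\bar X=X$. Conversely, let $h\in\ker A_c\setminus Z_c$ and replace $u_{c,v}$ by $u_{c,v}\exp(sh_v)$. This preserves the observed entries, and by (2) distinct values of $s$ give distinct tensors. ∎

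### 6.2 Deterministic Guarantees

**Theorem 5.** *There is a constant $C_0=C_0(k)$ for which the following holds. Suppose that*

- *i. every $\mathcal H_c$ is connected;*
- *ii. $k=3$ or $\Omega_0=\emptyset$;*
- *iii. $\alpha\le Q^{-C_0}$ and $0<\eta\le\alpha^k$.*

*There is an event for $g$, not depending on $\alpha$ or $\eta$, of probability at least $1-\delta-\frac{r(r-1)}{2m}$. On this event there are distinct indices $a(1),\dots,a(r)$ such that every iterate $w=w^{(j)}$ with $t_{\max}/2\le j\eta\le t_{\max}$ satisfies:*

1. *$\|w_{a(c)}-\bar u_c\|\le\alpha^{1/3}$ for every $c$;*
2. *$\|w_a\|\lesssim\alpha$ for every other index $a$;*
3. *$\|T(w)-\bar X\|_F\le\alpha^{1/3}$.*

With $\alpha=\min\{Q^{-C_0},\varepsilon^3\}$ and $\eta=\alpha^k$, accuracy $\varepsilon$ is reached in $\operatorname{poly}(Q,1/\varepsilon)$ iterations. By Proposition 2, the output is $X$ whenever $X$ is identifiable.

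To prove the theorem, we introduce the leading-order dynamics near the origin. For a block $c$, consider

$$z'=F(z),\qquad F_v(z)=\sum_{e\in\Omega_c:\,v\in e}X_e\,z^{e\setminus v},\qquad v\in S_c. \tag{6}$$

Let $\tau(z_0)$ be the maximal existence time of the solution started at $z_0>0$.

**Lemma 3.** *The time $\tau(z_0)$ is finite, and $\tau(sz_0)=s^{2-k}\tau(z_0)$ for $s>0$. If $z_0\in[1/G,G]^{S_c}$, then $1\lesssim\tau(z_0)\lesssim1$, and $\|z(s)\|_\infty\lesssim(\tau(z_0)-s)^{-2}$ for $0\le s<\tau(z_0)$.*

*Proof.* See Appendix B.

Let $\tau_{a,c}$ be this time for the restriction of $g_a$ to $S_c$. Put $\tau_c=\min_a\tau_{a,c}$, and call the minimizing index $a(c)$ the *winner* of block $c$.

**Lemma 4.** *Let $\gamma=Q^{-6}$. With probability at least $1-\delta-\frac{r(r-1)}{2m}$, all coordinates of $g$ lie in $[1/G,G]$, the winners are distinct, and $\tau_{a,c}\ge(1+\gamma)\tau_c$ whenever $a\ne a(c)$.*

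*Proof.* See Appendix C.

We work on this event. Call $w_{a,v}$ *major* if $a=a(c)$ and $v\in S_c$ for some $c$, and *minor* otherwise. Let $x_c$ be the vector of major coordinates on $S_c$. Interpolate the iterates linearly, so that $w(j\eta)=w^{(j)}$.

Let $K>G$ be a power of $Q$, to be fixed below. Let $t_*\le t_{\max}$ be the largest time such that, on $[0,t_*]$,

$$|w_{a,v}|\le K\alpha\ \text{ for minor coordinates},\qquad|w_{a,v}|\le B\ \text{ for major coordinates}. \tag{7}$$

On the cube $\|w\|_\infty\le B$, the first two derivatives of $f$ are $\lesssim1$. Since $\eta\le\alpha^k$, on $[0,t_*]$ we have

$$\dot w_{a,v}=\sum_{e\in\Omega:\,v\in e}(X_e-T_e)\,w_a^{e\setminus v}+\zeta_{a,v},\qquad\|\zeta\|\lesssim\alpha^k. \tag{8}$$

Each component is major on at most one block. So for $e\in\Omega_0$, every product $w_a^e$ has a minor factor. Consequently,

$$T_e=x_c^e+O_Q(\alpha^k)\ \text{ for }e\in\Omega_c,\qquad T_e=O_Q(\alpha)\ \text{ for }e\in\Omega_0. \tag{9}$$

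**Lemma 5.** *There are powers $K_0$ and $\rho\le1/Q$ of $Q$, with $K_0$ independent of $K$, for which the following holds. Let $t_c$ be the first time in $[0,t_*]$ at which $\|x_c\|_\infty=\rho$, or $t_*$ if there is none. Then $t_c\le2\tau_c\alpha^{2-k}$, and on $[0,t_c]$:*

1. *$x_c\ge\alpha/G$ coordinate-wise;*
2. *$|w_{a,v}|\le K_0\alpha$ for $v\in S_c$ and $a\ne a(c)$;*
3. *$|T_e|\le X_e$ for $e\in\Omega_c$.*

*Proof.* See Appendix D.

**Proof of Theorem 5:** We show that both bounds in (7) are strict on $[0,t_*]$, so that $t_*=t_{\max}$.

*Major coordinates.* If $e\in\Omega_0$ contains $v\in S_c$, then $k=3$ and $w_{a(c)}^{e\setminus v}$ has a minor factor. By (9), this entry contributes $O_Q(\alpha^2)$ to $\dot x_{c,v}$. Therefore (8) and (9) show that $x_c$ solves (4) with $\|\xi\|\lesssim\alpha^{k-1}$.

Before $t_c$, we have $\|x_c\|_\infty\le\rho$. If $t_c<t_*$, Lemma 5 allows us to apply Theorem 4 with $t_0=t_c$. In either case, $\|x_c\|_\infty\le3Q^2<B$ on $[0,t_*]$.

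*Minor coordinates.* Let $E$ be the sum of their squares, and let $n_{a,e}$ be the number of minor factors in $w_a^e$. By (8),

$$\dot E=2\sum_{e\in\Omega}(X_e-T_e)\sum_a n_{a,e}w_a^e+O_Q(\alpha^{k+1}).$$

For $e\in\Omega_0$, every $n_{a,e}$ is at least one, and the products with $n_{a,e}\ge2$ are $O_Q(\alpha^2)$. The inner sum is thus $T_e+s_e$ with $s_e=O_Q(\alpha^2)$. This entry contributes

$$-2T_e(T_e+s_e)\le s_e^2/2\lesssim\alpha^4=\alpha^{k+1}.$$

For $e\in\Omega_c$, we have $n_{a(c),e}=0$, and $n_{a,e}=k$ for all other $a$. Hence

$$\dot E\le2k\sum_{c=1}^r\sum_{e\in\Omega_c}|X_e-T_e|\sum_{a\ne a(c)}|w_a^e|+O_Q(\alpha^{k+1}). \tag{10}$$

The last term integrates to $O_Q(\alpha^{5/2})$. We integrate the term of block $c$ over three intervals, each intersected with $[0,t_*]$.

1. On $[0,t_c]$, Lemma 5 bounds the integral by $8k|\Omega_c|\kappa^kmK_0^k\tau_c\,\alpha^2$. The sum over $c$ is at most $K_1\alpha^2$, where $K_1$ is a power of $Q$ independent of $K$.
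2. On $[t_c,t_c+D]$, the integral is $\lesssim\alpha^kD=\alpha^{5/2}$.
3. On $[t_c+D,t_*]$, use (9), Statement 2 of Theorem 4 and the Cauchy-Schwarz inequality. The integral is $\lesssim\alpha^k\sqrt{t_{\max}}=\alpha^{k/2+3/4}\le\alpha^{9/4}$.

It follows that $E\le(NmG^2+K_1+1)\alpha^2$. Fix $K$ with $K^2\ge NmG^2+K_1+2$. Then the first bound in (7) is strict as well, and $t_*=t_{\max}$. The constants are chosen in the order $K_0,K_1,K,\rho,C_0$.

*Accuracy.* Lemmas 3 and 5 give $t_c+D\le t_{\max}/4$ for every $c$. By (9),

$$f\lesssim\sum_c\|\Delta_c(x_c)\|^2+\alpha^2.$$

Statement 2 of Theorem 4 therefore yields a time in $[t_{\max}/4,t_{\max}/2]$ at which $f\lesssim1/t_{\max}+\alpha^2\lesssim\alpha^{3/2}$. Moreover,

$$\dot f=-\|\nabla f\|^2+\langle\nabla f,\zeta\rangle\le\|\zeta\|^2/4\lesssim\alpha^{2k}.$$

So $f\lesssim\alpha^{3/2}$ throughout $[t_{\max}/2,t_{\max}]$. On that interval, (9) gives $\|\Delta_c(x_c)\|\lesssim\alpha^{3/4}$.

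Define $\bar w$ by $\bar w_{a(c)}=\bar u_c$, with all other components zero. Statement 3 of Theorem 4 and (7) imply $\|w-\bar w\|\lesssim\alpha^{1/2}$. Also, $T(\bar w)=\bar X$, and $T$ has Lipschitz constant $\lesssim1$ on the cube. This proves Statements 1 and 3. Statement 2 follows from (7). ∎

**Remark 2.** The proof uses the update rule only through (8). It therefore also covers gradient flow, and observations with additive errors of size at most $\alpha^k$.

The next proposition shows that the non-negative initialization cannot be replaced by a centered Gaussian one.

**Proposition 3.** *There are a positive rank-one tensor and a rigid pattern with the following property. If the law of $w^{(0)}$ is invariant under coordinate sign changes, then $\mathbb P(\|T(w^{(j)})-X\|_F<1)\le1/2$ for all $m$, $\eta$ and $j$.*

*Proof.* Take the all-ones $2\times2\times2$ tensor and $\Omega=\{111,122,212,221\}$. Any two of these entries share exactly one index. So $A_1A_1^\top=2I+\mathbf 1\mathbf 1^\top$ has rank four, and the pattern is rigid.

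In every component, negate the three coordinates with index 2. This isometry preserves $f$ and hence commutes with the update. It also negates $T_{222}$. Thus $T_{222}(w^{(j)})$ has a symmetric law, while $X_{222}=1$. ∎

### 6.3 Probabilistic Guarantees

Now let each entry be observed independently with probability $p$. Let

$$d=\min_{c,i}\prod_{l\ne i}|S_c\cap V_l|$$

be the size of the smallest slice of a block.

**Theorem 6.** *Let $Q=\max\{N,m,\kappa,1/\delta\}$ and $\beta>0$. Suppose that*

- *i. $k=3$, or $X$ is a positive rank-one tensor;*
- *ii. $p\ge8k(1+\beta)\log N/d$;*
- *iii. $\alpha\le Q^{-C_0}$ and $0<\eta\le\alpha^k$.*

*Then, with probability at least $1-N^{-\beta}-\delta-\frac{r(r-1)}{2m}$, the conclusions of Theorem 5 hold with $\bar X=X$.*

The proof needs one fact about random hypergraphs.

**Lemma 6.** *Under condition ii, with probability at least $1-N^{-\beta}$, every $\mathcal H_c$ is rigid and $\lambda\ge1$.*

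*Proof.* See Appendix E.

**Proof of Theorem 6:** Condition on a pattern that satisfies the conclusion of Lemma 6. Then $Q\ge1/\lambda$, and Proposition 2 gives connectivity and $\bar X=X$. A positive tensor has $\Omega_0=\emptyset$, so Theorem 5 applies in both cases of condition i. ∎

**Corollary 1.** *Let $k=3$, $|V_i|=n$ and $|S_c\cap V_i|=n/r$ for all $c$ and $i$. Then Theorem 6 applies once the expected number of observations is at least $24(1+\beta)r^2n\log(3n)$.*

**Corollary 2.** *For a positive rank-one tensor of order $k$ and side $n$, Theorem 6 applies once the expected number of observations is at least $8k(1+\beta)n\log(kn)$.*

Neither bound depends on $\kappa$, the width or the accuracy. The next proposition shows that the first bound has the correct order.

**Proposition 4.** *In the setting of Corollary 1, suppose that $p\le1/2$ and $pn^3\le\frac14r^2n\log n$. Then $X$ is not identifiable with probability at least $1-\exp(-\sqrt n)$.*

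*Proof.* Here $d=(n/r)^2$. The $n$ vertices of $V_1$ are isolated in their hypergraphs independently, each with probability $(1-p)^d\ge\exp(-2pd)\ge n^{-1/2}$. One isolated vertex rules out rigidity, and Proposition 2 applies. ∎

## 7 Global Convergence of the Iterates

Theorem 5 describes a finite window of iterations. We now show that the surplus components do not spoil the solution afterwards.

We use the Łojasiewicz inequality (see [23]). If a polynomial $f\ge0$ vanishes at $\bar w$, then there are $\mu>0$ and $\theta\in(0,1/2]$ such that $\|\nabla f\|\ge\mu f^{1-\theta}$ on a ball around $\bar w$.

**Theorem 7.** *Under the assumptions of Theorem 5, fix $g$ in its event. For all sufficiently small $\alpha$ and all $\eta\le\alpha^k$, the iterates converge to a point $w^\infty$ with $f(w^\infty)=0$. Moreover, $\|T(w^\infty)-\bar X\|_F=O(\alpha^{2\theta/3})$. Here $\theta$, the implied constant and the threshold on $\alpha$ depend on the instance.*

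*Proof.* We follow the finite-length argument of [23]. The point $\bar w$ from the proof of Theorem 5 does not depend on $\alpha$, and $f(\bar w)=0$. Some iterate lies within $O(\alpha^{1/3})$ of $\bar w$, and its loss is $O(\alpha^{2/3})$.

Write $f_j=f(w^{(j)})$. For small $\eta$ and $w^{(j)}$ in the ball, we have $f_{j+1}\le f_j-\frac\eta2\|\nabla f(w^{(j)})\|^2$. If $f_j=0$, the iteration has stopped. Otherwise, concavity gives

$$f_j^\theta-f_{j+1}^\theta\ge\theta f_j^{\theta-1}\,\frac\eta2\|\nabla f(w^{(j)})\|^2\ge\frac{\mu\theta}2\|w^{(j+1)}-w^{(j)}\|.$$

By summation, the remaining path has length $O(\alpha^{2\theta/3})$ up to its first exit from the ball. For small $\alpha$, it therefore never exits, and it converges. The gradient vanishes at the limit, so the Łojasiewicz inequality gives $f(w^\infty)=0$. ∎

## 8 Discussions on Extension to General Tensors

Our results answer the question of Section 1 for the class (1) under condition ii of Theorem 5. They do not answer it for arbitrary low-rank tensors. When supports overlap, the first component to emerge sees data that are not rank one, and Lemma 1 no longer applies. For $k\ge4$, observed zeros can damp a small coordinate of the winner on a time scale that competes with its growth, and our estimates do not control this effect. Finally, the polynomial bounds are not optimized, and the step size they allow is far smaller than those used in practice.

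## 9 Conclusion

For non-negative orthogonal tensors of order three, and for positive rank-one tensors of every higher order, over-parameterized gradient descent recovers the target from every pattern that identifies it. One component wins each block, spreads through the observed entries, and is then led to the solution by a potential built from coordinate-wise ratios. Each observed entry enters this potential's derivative with the correct sign. The dynamics therefore need no spectral approximation of the data, and the optimal sample size is attained.

## Appendix A. Proof of Lemma 2

All times below are at most $t_*$. Let $\ell=\min\{\rho,\frac12\kappa^{-k}B^{1-k}\}$, so that $\ell\gtrsim1$. If $x>0$ and $x_v\le\ell$, then $x^e\le X_e/2$ for every edge containing $v$. All terms of the sum in (4) are then positive, and for each such edge,

$$\dot x_v\ge\tfrac12\kappa^{-k}x^{e\setminus v}-\|\xi\|. \tag{11}$$

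*Positivity.* As long as $x>0$, (11) shows that $\min\{x_v,\ell\}$ decreases at rate at most $\|\xi\|$. On any subinterval of $[t_0,t_0+D]$, it therefore loses at most

$$O_Q(\alpha^{k-1}D)=O_Q(\alpha^{3/2})\le\alpha/(2G).$$

Hence $x\ge\alpha/(2G)$ on this interval. Call a vertex *active* once its coordinate has been at least $\ell$ at some time since $t_0$. By the same bound, active coordinates remain at least $\ell/2$ until $t_0+D$.

*Spreading.* Some vertex is active at time $t_0$. Consider a period during which the active set is a fixed proper subset of $S_c$. By connectivity, some edge $e$ contains both active and inactive vertices. Let $\nu$ be the least coordinate among its inactive vertices, so that $\alpha/(2G)\le\nu<\ell$.

Every coordinate on $e$ is at least $\nu/2$. For each inactive $v\in e$, it follows that

$$x^{e\setminus v}\ge(\ell/2)(\nu/2)^{k-2}\gtrsim\alpha^{k-2}.$$

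This dominates $\|\xi\|\lesssim\alpha^{k-1}$, so (11) gives $\dot\nu\gtrsim\nu^{k-2}\gtrsim\alpha^{k-3}\nu$. The period thus has length $O_Q(\alpha^{3-k}\log(1/\alpha))$. There are at most $N$ such periods, and their total length is less than $D$. Therefore $\min_vx_v(t_0+D)\ge\ell/2$.

*Persistence.* Whenever $\min_vx_v\in[\ell/4,\ell]$, its derivative is at least $\frac12\kappa^{-k}(\ell/4)^{k-1}-\|\xi\|>0$ by (11). So the minimum stays at least $\ell/2$ after time $t_0+D$. ∎

## Appendix B. Proof of Lemma 3

The scaling identity holds because $F$ is homogeneous of degree $k-1$. Let $z_0\in[1/G,G]^{S_c}$. All coordinates of $z$ are non-decreasing.

Fix $s<\tau(z_0)$ and put $M=\|z(s)\|_\infty$. Choose an edge $e$ through a vertex that attains $M$, and let $\nu=\min_{v\in e}z_v$. After time $s$, the largest coordinate on $e$ is at least $\max\{M,\nu\}$. Therefore

$$\nu'\ge\kappa^{-k}\max\{M,\nu\}\,\nu^{k-2}\ge\kappa^{-k}M^{1/2}\nu^{k-3/2}.$$

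Since $\nu(s)\ge1/G$ and $k\ge3$, integration gives

$$\tau(z_0)-s\le2\kappa^kG^{k-5/2}M^{-1/2}.$$

This is the claimed bound on $M$. With $s=0$ and $M\ge1/G$, it also gives $\tau(z_0)\lesssim1$. The same computation with a larger $G$ shows that $\tau(z_0)$ is finite for every $z_0>0$. Finally, $\|z\|_\infty'\le|\Omega|\kappa^k\|z\|_\infty^{k-1}$ and $\|z_0\|_\infty\le G$ imply $\tau(z_0)\gtrsim1$. ∎

## Appendix C. Proof of Lemma 4

Each coordinate of $g$ lies outside $[1/G,G]$ with probability at most $2/G$. The union of these events has probability at most $2Nm/G\le\delta/2$.

Let $q=|S_c|$. The norm $s$ of $g_a|_{S_c}$ has the $\chi_q$ law and is independent of the direction. By Stirling's lower bound on $\Gamma$, the density of $\log s$ is at most

$$\frac{2(q/2)^{q/2}\exp(-q/2)}{\Gamma(q/2)}\le\sqrt{q/\pi}.$$

By the scaling identity of Lemma 3, $\log\tau_{a,c}$ therefore has a density bounded by $\sqrt N$.

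The times $\tau_{a,c}$ are independent, since they depend on disjoint coordinates of $g$. Thus two of the numbers $\log\tau_{a,c}$ for a common block are within $\gamma$ of each other with total probability at most $rm^2\sqrt N\gamma\le\delta/2$. Outside this event, $\tau_{a,c}\ge\exp(\gamma)\tau_c\ge(1+\gamma)\tau_c$ for $a\ne a(c)$.

For each $c$, the times $\tau_{a,c}$ are identically distributed in $a$. The winners are therefore independent and uniform on $\{1,\dots,m\}$. Two of them coincide with probability at most $r(r-1)/(2m)$. ∎

## Appendix D. Proof of Lemma 5

Put $\epsilon=\gamma/16$ and $b=\kappa^{-k}G^{1-k}$. Then $F_v(z)\ge b$ whenever $z\ge1/G$. The implied constants in this proof do not depend on $\rho$.

Since $C_0$ is chosen last, we may assume $K\alpha\le\rho$. On $[0,t_c]$, every component is then bounded by $\rho$ on $S_c$. We require $m\rho^k\le\epsilon\kappa^{-k}$. This gives $|T_e|\le\epsilon X_e$ on $\Omega_c$, which proves Statement 3.

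Next, consider the term $-T_ew_a^{e\setminus v}$ of (8), for $v\in S_c$ and $v\in e\in\Omega_0$. Such terms occur only when $k=3$. There are two cases.

1. If $a=a(c)$, then $|w_a^{e\setminus v}|\le K\alpha\rho$. By (9), the term is $O_Q(\rho\alpha^{k-1})$.
2. If $a\ne a(c)$, write the term as
$$-w_{a,v}\big(w_a^{e\setminus v}\big)^2-\sum_{a'\ne a}w_{a',v}\prod_{v'\in e\setminus v}w_{a,v'}w_{a',v'}.$$
The first part cannot increase $|w_{a,v}|$. At each vertex at most one component is major, so $|w_{a,v'}w_{a',v'}|\le BK\alpha$. The second part is therefore $O_Q(\rho\alpha^{k-1})$.

The perturbation $\zeta$ is also $O_Q(\rho\alpha^{k-1})$. Rescale by setting $y_a(s)=\alpha^{-1}w_a(\alpha^{2-k}s)|_{S_c}$, and choose $\rho$ so small that the sum of these errors is at most $\epsilon b\,\alpha^{k-1}$. On $[0,\alpha^{k-2}t_c]$ we obtain, coordinate-wise,

$$y_{a(c)}'\ge(1-\epsilon)F(y_{a(c)})-\epsilon b\quad\text{as long as }y_{a(c)}>0,$$

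$$|y_a|'\le(1+\epsilon)F(|y_a|)+\epsilon b\quad\text{for }a\ne a(c).$$

Let $z_a$ solve (6) from $g_a|_{S_c}$. Since $F(z_a)\ge b$, the path $z_{a(c)}((1-2\epsilon)s)$ satisfies the reverse of the first inequality. Likewise, $z_a((1+2\epsilon)s)$ satisfies the reverse of the second.

The comparison principle gives

$$y_{a(c)}(s)\ge z_{a(c)}((1-2\epsilon)s)\ge1/G,$$

so positivity persists. The middle expression is unbounded as $s\to\tau_c/(1-2\epsilon)$, while $y_{a(c)}\le\rho/\alpha$. Hence $\alpha^{k-2}t_c<\tau_c/(1-2\epsilon)\le2\tau_c$. This proves Statement 1 and the bound on $t_c$.

For $a\ne a(c)$, comparison gives $|y_a(s)|\le z_a((1+2\epsilon)s)$. Here

$$(1+2\epsilon)s\le\frac{1+2\epsilon}{1-2\epsilon}\,\tau_c\le(1+\gamma/2)\tau_c\le\tau_{a,c}-\gamma\tau_c/2.$$

By Lemma 3, $|y_a|$ is at most a power $K_0$ of $Q$ that depends on neither $K$ nor $\rho$. This proves Statement 2. ∎

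## Appendix E. Proof of Lemma 6

We use the matrix Chernoff bound [24]. Let $Y_i$ be independent positive semidefinite matrices of dimension $q$, with spectral norms at most $L$ and $\sum_i\mathbb EY_i\succeq\mu I$. Then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\mu/2\Big)\le q\exp\big(-\mu/(8L)\big).$$

Fix $c$, and let $n_i=|S_c\cap V_i|$ and $P=\prod_in_i$. Split $h\in\mathbb R^{S_c}$ on each mode into its mean $\bar h_i$ and its centered part $h_i'$. Summing over all entries of the block,

$$\sum_{e\subseteq S_c}\langle\mathbf 1_e,h\rangle^2=P\Big(\sum_i\bar h_i\Big)^2+\sum_i\frac P{n_i}\|h_i'\|^2 .$$

If $h\perp Z_c$, then $n_i\bar h_i$ does not depend on $i$, so the means have a common sign. The right-hand side is then at least

$$\sum_i\frac P{n_i}\big(n_i\bar h_i^2+\|h_i'\|^2\big)\ge d\|h\|^2.$$

Apply the Chernoff bound to $A_c^\top A_c=\sum_{e\in\Omega_c}\mathbf 1_e\mathbf 1_e^\top$ on $Z_c^\perp$, with $L=k$ and $\mu=pd$. Except with probability $|S_c|N^{-1-\beta}$, its least eigenvalue on $Z_c^\perp$ exceeds $pd/2\ge1$. In that case $\ker A_c=Z_c$, and every nonzero singular value of $A_c$ is at least one. A union bound over the disjoint blocks finishes the proof. ∎
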